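\documentclass[10pt,letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OT}[1]{\binom{2}{1}\textsf{-OT}^{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{On the Number of Qubits Needed to Reduce\\ Oblivious Transfer to Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal commitments yield statistically secure oblivious transfer (OT) only with the help of quantum communication. We ask how many qubits must be sent when commitments and classical messages are free. For many instances of one-out-of-two OT of $k$-bit strings in the malicious model, with vanishing error per instance, the optimal number of qubits per instance is $2k$ if only the receiver can commit, $k+1$ if only the sender can commit, and $k+1-2^{-k}$ if both can. In this sense a bit OT costs exactly $3/2$ qubits. For a single OT of long strings, with standard simulation-based security and vanishing error, the optimum is $(1+o(1))k$ qubits if both players can commit and $(2+o(1))k$ if only the receiver can. The main lower bound comes from a sharp entropy inequality. It also determines the least entanglement of a pure state from which local measurements produce any given number of randomized OTs.
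\end{abstract}

\section{Introduction}

In secure two-party computation, two players who distrust each other evaluate a function of their private inputs. Every such task can be based on \emph{oblivious transfer} \cite{Kilian88}. In the variant $\OT{k}$, the sender Alice holds two $k$-bit strings $x_0,x_1$ and the receiver Bob holds a bit $c$. Bob should obtain $x_c$ and nothing else, and Alice should learn nothing about $c$.

Against unbounded adversaries, OT can be obtained neither from quantum communication alone \cite{Lo97} nor from ideal commitments and classical communication. Commitments and quantum communication together do suffice \cite{BBCS92,DFLSS09,BF10,Unruh10}. The reduction therefore has two indispensable resources. Winkler and Wullschleger \cite{WW} studied how many commitments it consumes. We study the other resource: how many qubits have to be sent for one OT?

\subsection{Previous Results}

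It is shown in \cite{WW} that an implementation of $\OT{k}$ with a small error $\eps$ needs about $k$ committed bits and about $\log(1/\eps)$ separate commitments, and that one protocol meets both bounds up to constant factors. H\"anggi and Winkler \cite{HW24} extended the bounds of \cite{WW} on trusted randomness to general functions. All these bounds allow unlimited quantum communication.

In the protocol of \cite{BBCS92}, the receiver commits to the results of his measurements. With the analysis in \cite{WW}, it sends more than $4k$ qubits. Later work has introduced other protocols and improved parameters, see for example \cite{ABKK,SMV,GHM}. We are not aware of earlier work that determines the optimal number of qubits. One simple bound is available: an OT gives the players a $k$-bit key that is hidden from the classical transcript, and this takes about $k$ qubits.

The closest work on the mathematical side is by Salvail, Schaffner and Sot\'akov\'a \cite{SSS}. They consider \emph{embeddings}, which are pure states that produce a given distribution when measured locally, and the information that such states leak. They show that the least leakage of one randomized bit OT is $1/2$, and that for one string OT it tends to $1$ as $k$ grows. A bound for one instance does not give a bound for many. Indeed, the related entanglement of purification \cite{THLD} is not additive in general \cite{KG}.

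\subsection{Contributions}

We first consider protocols for many instances of OT. We require each instance to be secure even if everything about the other instances is disclosed (Definition~\ref{def:instance}). The lower bounds of Section~\ref{sec:lower} (Theorem~\ref{thm:lower}) and the protocols of Section~\ref{sec:many} (Theorem~\ref{thm:many}) match.

\begin{corollary}\label{cor:rates}
Let $k\geq1$. In the malicious model, with free ideal commitments, free classical communication and vanishing error per instance, the optimal number of qubits per instance of $\OT{k}$ is
\begin{equation}\label{eq:rates}
Q(k)=\begin{cases}
k+1-2^{-k}&\text{if both players can commit,}\\
k+1&\text{if only Alice can commit,}\\
2k&\text{if only Bob can commit.}
\end{cases}
\end{equation}
\end{corollary}

Thus a bit OT costs two qubits with commitments in either single direction, and $3/2$ qubits with both. The optimal protocol sends compressed copies of the state
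\begin{equation}\label{eq:phi}
\ket{\phi_r}:=\tfrac1{\sqrt2}\big(\ket{0,r_0}+\ket{1,r_1}\big)\;,\qquad r=(r_0,r_1)\;.
\end{equation}
From this state Bob could learn something about both strings. However, the states $\phi_r$ are linearly dependent. We show that, as a consequence, committing correctly to one string destroys all information about the other.

The matching lower bound holds for any number of rounds. It rests on an entropy inequality for one instance that remains valid in the presence of arbitrary further quantum systems, and can therefore be applied to the instances one at a time. It also shows that the least leakage of $m$ string OTs in the sense of \cite{SSS} is exactly $m(1-2^{-k})$ (Corollary~\ref{cor:leak}).

In Section~\ref{sec:single} we turn to the task considered in \cite{WW}, a single OT of long strings with the standard security definition. Theorems~\ref{thm:lower} and~\ref{thm:single} give the following.

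\begin{corollary}\label{cor:single}
If both players can use ideal commitments, then one $\OT{k}$ can be implemented in the malicious model with $k+O(k^{7/8})$ qubits and error $2^{-\Omega(k^{1/8})}$, while error $\eps$ requires $(1-O(\eps^{1/4}))k$ qubits. If only Bob can commit, the same holds with $2k+O(k^{7/8})$ and $(2-O(\eps^{1/4}))k$.
\end{corollary}

Our lower bounds also apply if all instances must be simulated jointly with a small total error. The protocols for Corollary~\ref{cor:rates} are only proved secure per instance, and we leave the optimal rate for joint security at fixed $k$ open. We do not try to keep the number of commitments or the local computation small.

\section{Preliminaries}

We write $K:=2^k$ and $[n]:=\{1,\dots,n\}$. The symbol $\log$ denotes the binary logarithm, and all constants hidden in $O(\cdot)$ are absolute. Two states are \emph{$\delta$-close} if their trace distance $\frac12\|\rho-\sigma\|_1$ is at most $\delta$. We use $\mathsf X,\mathsf Z,\mathsf H$ for the Pauli and Hadamard operators, applied qubit by qubit.

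\subsection{Information Theory}

For a positive semidefinite operator $T$ let $H(T):=-\tr T\log T$. The relative entropy is $S(\rho\|\sigma):=\tr\rho(\log\rho-\log\sigma)$. If $\rho_{WR}$ and $\sigma_{WR}$ are $\delta$-close, then the continuity bound of \cite{Winter16} implies
\begin{equation}\label{eq:cont}
|H(W|R)_\rho-H(W|R)_\sigma|\leq 2\delta\log|W|+2\sqrt\delta\;.
\end{equation}
We will use Fano's inequality and the \emph{gentle measurement lemma}: if a projective test fails with probability $\eta<1$, then the state conditioned on success is $\sqrt\eta$-close to the original state.

For $\sigma>0$ we define the Bogoliubov--Kubo--Mori inner product of Hermitian operators,
\[
\langle T,T'\rangle_\sigma:=\int_0^\infty\tr\big[T(\sigma+s)^{-1}T'(\sigma+s)^{-1}\big]\,ds\;,\qquad\|T\|_\sigma^2:=\langle T,T\rangle_\sigma\;.
\]
It is nonnegative when $T,T'\geq0$. The next two lemmas compare it with the relative entropy. They are proved in Appendix~\ref{app:lemmas}.

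\begin{lemma}\label{lem:up}
Let $\sigma>0$ and $\sigma+\Delta$ be states. If there is a unitary $J$ with $J\sigma J^\dagger=\sigma$ and $J\Delta J^\dagger=-\Delta$, then
\[S(\sigma+\Delta\|\sigma)\leq\|\Delta\|_\sigma^2\;.\]
\end{lemma}

\begin{lemma}\label{lem:down}
Let $K\geq2$, and let $\tau_1,\dots,\tau_K\geq0$ sum to a state $\sigma>0$. With $\tau:=\bigoplus_a\tau_a$ and $\omega:=\bigoplus_a\sigma/K$,
\[\sum_a\|\tau_a\|_\sigma^2\leq\frac1K+S(\tau\|\omega)\;.\]
\end{lemma}

\subsection{Entanglement and Local Measurements}

The entanglement of a pure state $\psi$ on $AB$ is $E(\psi):=H(B)$. Let $W$ be a list of registers, each held by one of the players. We measure them in the computational basis, denote the outcome by $W$ as well, and write $\psi_w$ for the resulting pure state. Define
\[
G_\psi(W):=H(W)+\sum_wP_W(w)E(\psi_w)-E(\psi)\;.
\]
The definition gives
\begin{align}
E(\psi)&\geq H(W)-G_\psi(W)\;,\label{eq:EG}\\
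G_\psi(WW')&=G_\psi(W)+\sum_wP_W(w)\,G_{\psi_w}(W')\;.\label{eq:chain}
\end{align}
If $W$ belongs to Alice, then $G_\psi(W)=H(W|B)$. If $W$ belongs to Bob, then $G_\psi(W)=H(W|A)$, and this is also the amount by which the measurement increases the entropy of Bob's reduced state.

\subsection{Protocols and Security in the Malicious Model}

The players start without shared entanglement, use finite-dimensional systems and interact for a bounded number of rounds. They have noiseless classical and quantum channels and any number of ideal commitments to classical strings. The \emph{transcript} $M$ consists of the classical messages, the notifications of commitments and the opened values. It determines who acts next and how many qubits are sent. A protocol \emph{sends $q$ qubits} if at most $q$ qubits cross the quantum channel in every honest execution, counting both directions.

A protocol implements $\OT{k}$ with error $\eps$ if two conditions hold. First, when both players are honest, Bob's output differs from $x_c$ with probability at most $\eps$. Second, for every unbounded adversary replacing one player there is a simulator, making one classical call to the ideal OT, with the following property. For every input of the honest player, the joint state of the adversary's output and the honest output is $\eps$-close to the corresponding state in the ideal setting.

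\begin{definition}\label{def:instance}
A protocol implements $m$ instances of $\OT{k}$ with \emph{error $\eps$ per instance} if, for every $i\in[m]$ and every fixed choice of the honest inputs to the other instances, it implements the $i$th instance with error $\eps$. The simulator may depend on $i$ and on the fixed inputs. If Bob is honest, his outputs in the other instances are appended to the adversary's output.
\end{definition}

Counting the error per instance is customary in amortized communication complexity \cite{BR}. A protocol that implements all instances jointly with error $\eps$ satisfies the definition, since a simulator that knows the other inputs can emulate the other ideal OTs. The optimal number in Corollary~\ref{cor:rates} is the infimum of all $Q$ such that, for every $\eps>0$, some protocol implements some number $m$ of instances with error $\eps$ per instance and sends at most $Qm$ qubits.

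\section{Lower Bounds for Quantum Communication}\label{sec:lower}

\subsection{The Entanglement of Oblivious Transfer}

Let Alice's system contain a register $X=(X_0,X_1)$ for two $k$-bit strings. Let Bob's system contain a register $Y=(C,Z)$ for a bit and a $k$-bit string. The rest of both systems is arbitrary. The following lemma assumes nothing about privacy or about the distribution of $X$ and $C$.

\begin{lemma}\label{lem:key}
Let $\psi$ be a pure state with $\Pr[Z\neq X_C]=\eta$. Then
\[G_\psi(XY)\leq k+2^{-k}+O(k\eta^{1/4})\;.\]
\end{lemma}

\begin{proof}
Assume first that $\eta=0$. Let $\rho_x$ be Bob's subnormalized state when Alice obtains $X=x$, and let $\Pi_y$ be the projector onto $Y=y$. Define
\[
\sigma_x:=\sum_y\Pi_y\rho_x\Pi_y\;,\qquad\Delta_x:=\rho_x-\sigma_x\;,
\]
and let $\rho,\sigma,\Delta$ be the sums of these operators over $x$. Since $\eta=0$, the operator $\rho_x$ is supported on the range of $\Pi_{0,x_0}+\Pi_{1,x_1}$. View operators as block matrices indexed by $y$. Then $\sigma_x$ has only the diagonal blocks $(0,x_0)$ and $(1,x_1)$, and $\Delta_x$ has only the two blocks between them.

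Conjugation by $J:=(-1)^C$ fixes $\sigma_x$ and negates $\Delta_x$. Hence $\sigma_x\pm\Delta_x\geq0$. All these operators are therefore supported on the support of $\sigma$, which is invariant under every $\Pi_y$. We restrict to this subspace, so that $\sigma>0$.

For $a\in\{0,1\}^k$ let
\[\tau_a:=\sum_{x:\,x_0\oplus x_1=a}\sigma_x\;.\]
The terms of this sum occupy different diagonal blocks. Thus
\[
G_\psi(XY)=\sum_xH(\sigma_x)-H(\rho)=\sum_aH(\tau_a)-H(\rho)\;.
\]
With $\tau$ and $\omega$ as in Lemma~\ref{lem:down}, we have $S(\tau\|\omega)=k+H(\sigma)-\sum_aH(\tau_a)$. Since $\sigma$ is the block-diagonal part of $\rho$, we also have $S(\rho\|\sigma)=H(\sigma)-H(\rho)$. Therefore
\begin{equation}\label{eq:split}
G_\psi(XY)=k+S(\rho\|\sigma)-S(\tau\|\omega)\;.
\end{equation}

Because $\sigma$ is block diagonal, operators without a common nonzero block are orthogonal for $\langle\cdot,\cdot\rangle_\sigma$. This applies to the operators $\Delta_x$, and to the terms of each $\tau_a$. Moreover,
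\[\|\sigma_x\|_\sigma^2-\|\Delta_x\|_\sigma^2=\langle\sigma_x+\Delta_x,\sigma_x-\Delta_x\rangle_\sigma\geq0\;.\]
Lemmas~\ref{lem:up} and~\ref{lem:down} now give
\[
S(\rho\|\sigma)\leq\|\Delta\|_\sigma^2=\sum_x\|\Delta_x\|_\sigma^2\leq\sum_x\|\sigma_x\|_\sigma^2=\sum_a\|\tau_a\|_\sigma^2\leq\frac1K+S(\tau\|\omega)\;.
\]
Together with \eqref{eq:split}, this proves the case $\eta=0$.

In general, \eqref{eq:chain} gives $G_\psi(XY)=H(Y|A)+H(X|BY)$. Both terms are evaluated on states obtained from $\psi$ by fixed channels. For $\eta<1$, the normalized projection of $\psi$ onto the subspace $Z=X_C$ is $\sqrt\eta$-close to $\psi$, and the claim follows from \eqref{eq:cont}. For $\eta=1$ it follows from $G_\psi(XY)\leq3k+1$.
\end{proof}

From now on there are registers $X_i=(X_{i,0},X_{i,1})$ and $Y_i=(C_i,Z_i)$ for each $i\in[m]$, and $X$, $Y$, $C$ denote the lists of all of them.

\begin{theorem}\label{thm:ent}
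Let $\psi$ be a pure state with $\Pr[Z_i\neq X_{i,C_i}]=\eta_i$. Then
\[E(\psi)\geq H(XY)-m(k+2^{-k})-O\Big(k\sum_i\eta_i^{1/4}\Big)\;.\]
\end{theorem}

\begin{proof}
Expand $G_\psi(XY)$ by \eqref{eq:chain}, one instance at a time. Apply Lemma~\ref{lem:key} to the $i$th instance in each of the pure states left by measuring the earlier instances. The error probabilities in these states average to $\eta_i$. The claim follows from the concavity of $\eta^{1/4}$ and \eqref{eq:EG}.
\end{proof}

Let $\ket u$ be the uniform superposition of all $k$-bit strings. The average of the states \eqref{eq:phi} over uniform $r$ is
\[\bar\phi=\frac1{2K}\big(I+\mathsf X\otimes\proj u\big)\;.\]
It has the eigenvalues $1/K$ and $0$ once each, and the eigenvalue $1/(2K)$ with multiplicity $2K-2$. Hence
\begin{equation}\label{eq:entropy}
H(\bar\phi)=k+1-2^{-k}\;.
\end{equation}

\begin{corollary}\label{cor:leak}
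Consider the distribution of $m$ independent instances of $\OT{k}$ with uniform inputs. The least entanglement of a pure state from which local measurements produce this distribution is $m(k+1-2^{-k})$. The least leakage of an embedding of it is $m(1-2^{-k})$.
\end{corollary}

\begin{proof}
After local isometries, the measurements are measurements of registers. Theorem~\ref{thm:ent} with $H(XY)=m(2k+1)$ gives the lower bound. By \eqref{eq:entropy}, it is attained by $m$ copies of $K^{-1}\sum_x\ket x\ket{\phi_x}$, the canonical embedding of \cite{SSS}.

It is shown in \cite{SSS} that the leakage $I(X;B)-I(X;Y)$ is minimized by an embedding with no registers besides $X$ and $Y$. For such a state, $I(X;B)=E(\psi)$. The canonical embedding is of this kind, and $I(X;Y)=mk$.
\end{proof}

\subsection{Consequences of Security}

For the rest of this section we fix a protocol with error $\eps$ per instance. We may assume $\eps<1/4$, since the claims are trivial otherwise.

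\begin{lemma}\label{lem:form}
Fix $i$ and Alice's inputs to the other instances, and let $X_i$ be uniform. Consider a dishonest Bob whose final system $B$ contains a register $Y_i$ with $\Pr[Z_i\neq X_{i,C_i}]\leq\eps$. Then $\rho_{X_iB}$ is $O(\sqrt\eps)$-close to a state
\[\sum_x\proj x\otimes(\beta_{0,x_0}+\beta_{1,x_1})\;,\]
where $\beta_{c,z}\geq0$ is supported on the subspace $Y_i=(c,z)$.
\end{lemma}

\begin{proof}
Let $\alpha_{c,z}$ be the subnormalized output of the simulator when it submits $c$ and receives $z$. The ideal state is $K^{-2}\sum_x\proj x\otimes(\alpha_{0,x_0}+\alpha_{1,x_1})$. In this state, $Z_i\neq X_{i,C_i}$ has probability at most $2\eps$.

Keep the submitted bit $c$ in an additional register and test whether $Y_i=(c,x_c)$. Since $x_{1-c}$ is independent of the simulator's view, a failure of this test implies $Z_i\neq X_{i,C_i}$ with probability at least $1/2$. So the test fails with probability at most $4\eps$. By the gentle measurement lemma, we can take $\beta_{c,z}$ to be a fixed multiple of $\Pi_{c,z}\alpha_{c,z}\Pi_{c,z}$.
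\end{proof}

\begin{lemma}\label{lem:transcript}
In an honest execution with uniform inputs,
\[H(XC|M)\geq m\big(2k+1-O(k\eps^{1/4})\big)\;.\]
\end{lemma}

\begin{proof}
Fix $i$ and all inputs to the other instances, and let $P$ be the distribution of $(X_i,C_i,M)$. Apply security for Bob to an Alice who follows the protocol with a fixed input and outputs $M$. This shows that flipping $C_i$, or replacing it by a fresh uniform bit, changes $P$ by at most $2\eps$. Apply Lemma~\ref{lem:form} to a Bob who follows the protocol with uniform $C_i$ and outputs $(Y_i,M)$. This shows that replacing $X_{i,1-C_i}$ by a fresh uniform string changes $P$ by $O(\sqrt\eps)$.

Now refresh $X_{i,1-C_i}$, flip $C_i$, refresh $X_{i,1-C_i}$ again, and refresh $C_i$. Afterwards $(X_i,C_i)$ is uniform and independent of $M$. By the triangle inequality and the monotonicity of the distance, $P$ is $O(\sqrt\eps)$-close to this distribution. By \eqref{eq:cont}, the entropy of $(X_i,C_i)$ given $M$ and all other inputs is at least $2k+1-O(k\eps^{1/4})$. The chain rule completes the proof.
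\end{proof}

\subsection{Lower Bounds for Reductions to Commitments}

\begin{theorem}\label{thm:lower}
In each of the three settings of \eqref{eq:rates}, a protocol that implements $m\geq1$ instances of $\OT{k}$ with error $\eps$ per instance and sends $q$ qubits satisfies
\[q\geq m\big(Q(k)-O(k\eps^{1/4})\big)\;.\]
\end{theorem}

\begin{proof}
Write $\delta:=k\eps^{1/4}$. We purify the honest execution. The players prepare $X$ and $C$ in uniform superposition, use these registers only as controls, and replace their local operations by isometries. Bob writes his outputs to the registers $Z_i$. To commit, a player copies the value coherently into a register that he keeps. To open, he sends this register over the classical channel. The distribution of $(X,Y,M)$ is that of the original protocol with uniform inputs. Given $M=\mu$, the final state is a pure state $\psi_\mu$ on $AB$.

Local isometries preserve entanglement, local measurements do not increase it on average, and sending a qubit increases it by at most one. Therefore
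\begin{equation}\label{eq:qE}
q\geq\sum_\mu P_M(\mu)E(\psi_\mu)\;.
\end{equation}

\emph{Both players commit.} Apply Theorem~\ref{thm:ent} to each $\psi_\mu$ and use concavity again. This gives
\[q\geq H(XY|M)-m(k+2^{-k})-O(m\delta)\;.\]
Since $H(XY|M)\geq H(XC|M)$, the bound follows from Lemma~\ref{lem:transcript}.

\emph{Only Alice commits.} Now the purified Bob is an admissible adversary in the original protocol, with final system $BM$. Apply Lemma~\ref{lem:form} and average over Alice's inputs. We find that $\rho_{BM}$ is $O(\sqrt\eps)$-close to a state that is unchanged by measuring $Y_i$.

The entropy $H(Y_i|AM)$ is the increase of $H(BM)$ under this measurement. This increase equals $-H(Y'|BM)$, evaluated after copying $Y_i$ coherently into a new register $Y'$. Hence \eqref{eq:cont} gives $H(Y_i|AM)=O(\delta)$. By \eqref{eq:qE}, \eqref{eq:EG} and subadditivity,
\[q\geq H(Y|M)-H(Y|AM)\geq H(Y|M)-O(m\delta)\;.\]
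Fano's inequality gives $H(X_i|Y_i)\leq k+O(\delta)$. Thus
\[H(Y|M)\geq H(XC|M)-H(X|Y)\geq m(k+1-O(\delta))\;.\]

\emph{Only Bob commits.} Now the purified Alice is an admissible adversary, and we can use the argument of Lo \cite{Lo97}. Fix all choice bits except the $i$th. The two states of $AM$ for $C_i=0$ and $C_i=1$ are $2\eps$-close, so their fidelity is at least $1-2\eps$. Apply Uhlmann's theorem for each value of $M$, as in \cite{WW}. We obtain a unitary on $B$, controlled by $M$, that takes one of the two global states to a state $2\sqrt\eps$-close to the other.

So, after measuring $C$, either one of $X_{i,0}$ and $X_{i,1}$ can be guessed from $BM$ with error at most $\eps+2\sqrt\eps$. Fano's inequality and subadditivity give $H(X|BM)=O(m\delta)$. By \eqref{eq:qE}, \eqref{eq:EG} and Lemma~\ref{lem:transcript},
\[q\geq H(X|M)-H(X|BM)\geq H(XC|M)-m-O(m\delta)\geq m(2k-O(\delta))\;.\qedhere\]
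\end{proof}

In the second case, privacy against a purified receiver forces his output to be known on the sender's side. A statement of this kind for Rabin OT appears in \cite{HW26}.

\section{Optimal Reductions for Many Instances of OT}\label{sec:many}

Let $t:=\lceil\sqrt m\,\rceil$ and $n:=m+2t$. If a test fails or a required commitment or opening is missing, the honest player aborts, and an honest Bob outputs zeros. Other missing or malformed messages are replaced by default values. Step 5 below is the usual conversion of randomized OT into OT \cite{BBCS92,Beaver95}.

\begin{framed}
\noindent Protocol \textbf{ManyOT}
\begin{enumerate}
\item For each $j\in[n]$, Alice commits to a uniform pair $r_j=(r_{j,0},r_{j,1})$. She applies Schumacher compression \cite{Schumacher} for $\bar\phi^{\otimes n}$ to $\bigotimes_j\ket{\phi_{r_j}}$ and sends the result. Bob decompresses it into $n$ registers.
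\item Bob chooses $t$ positions at random. Alice opens them, and Bob tests each of these registers with the projector onto $\phi_{r_j}$.
\item Bob measures the other registers in the computational basis and commits to each outcome $(b_j,v_j)$. Alice chooses $t$ of these positions at random. Bob opens them, and Alice checks that $v_j=r_{j,b_j}$.
\item One player commits to a random permutation of $[m]$, the other announces a random permutation, and the commitment is opened. The product of the permutations assigns one of the $m$ untested positions, $j(i)$, to each instance $i$.
\item For each $i$, with $j=j(i)$, Bob sends $d_i:=c_i\oplus b_j$. Alice sends $e_{i,a}:=x_{i,a}\oplus r_{j,a\oplus d_i}$ for $a=0,1$. Bob outputs $e_{i,c_i}\oplus v_j$.
\end{enumerate}
\end{framed}

There are two variants for commitments in one direction. Both use $n:=m+t$ and no compression.

\emph{Variant A (only Alice commits).} Alice adds a uniform bit $s_j$ to the $j$th commitment and sends $(\ket{0,r_{j,0}}+(-1)^{s_j}\ket{1,r_{j,1}})/\sqrt2$. Bob tests for this state in Step 2. In Step 3 he only measures.

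\emph{Variant B (only Bob commits).} Bob commits to a uniform bit $b_j$ and a uniform $k$-bit string $u_j$, and sends $\mathsf H^{b_j}\ket{u_j}$. Alice tests $t$ random positions as in Step 2, and Step 3 is omitted. After Step 4, she applies $\mathsf X^{r_{j,0}}\mathsf Z^{r_{j,1}}$ with uniform $r_j$ to each untested register and returns it. Bob measures it in basis $b_j$ and adds $u_j$, which gives $v_j=r_{j,b_j}$. This round trip is the one used for oblivious linear evaluation in \cite{SMV}.

Let $\eta:=n/(mt)$. A random set of $t$ out of at most $n$ positions avoids $w$ given positions with probability at most $(1-t/n)^w$. If one player is honest, then any given position becomes $j(i)$ with probability at most $1/m$, conditioned on everything before Step 4. We will combine these facts with
\begin{equation}\label{eq:sample}
\frac wm\Big(1-\frac tn\Big)^w\leq\eta\qquad\text{for all }w\geq0\;.
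\end{equation}
An unopened commitment reveals nothing. In the analysis, we may therefore postpone the measurements of an honest player until their outcomes are used.

\begin{lemma}\label{lem:replace}
In each of the three protocols, let the player who prepares the registers be dishonest. Replacing register $j(i)$, directly after Step 4, by a fresh copy of the state named in its commitment changes the final state by at most $2\sqrt\eta$.
\end{lemma}

\begin{proof}
Suppose that register $j(i)$ is tested after Step 4. Fix $j$, and consider the event that there is no abort, $j(i)=j$, and this test fails. On this event register $j$ has not been touched, so we may perform its test on arrival. The probability of the event is then at most $1/m$ times the probability that register $j$ fails while the tests of Step 2 succeed on a set not containing $j$.

The latter event involves only the $n$ commuting tests. Let $w$ be the number of failures when all of them are performed on arrival. Summing over $j$, we obtain a failure probability of at most $\Ex[w(1-t/n)^w]/m\leq\eta$. By the gentle measurement lemma, the state is $\sqrt\eta$-close to one that is unchanged by the replacement.
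\end{proof}

In the next two lemmas the simulator runs the adversary, the commitments and the honest player, using the known inputs to the other instances. We write $j=j(i)$. If the honest player aborts, the simulator submits zeros to the ideal OT.

\begin{lemma}[Security for Bob]\label{lem:bob}
In each of the three protocols, a dishonest Alice can be simulated with error at most $2\sqrt\eta$ per instance.
\end{lemma}

\begin{proof}
Suppose that the simulator has a pair $r$ such that $v_j=r_{b_j}$, where $b_j$ is uniform and independent of $r$ and of the rest of the execution before Step 5. Then $d_i$ is uniform and Bob's output is $e_{i,c_i}\oplus r_{c_i\oplus d_i}$. So the simulator can send a uniform $d_i$ and submit the strings $e_{i,a}\oplus r_{a\oplus d_i}$ for $a=0,1$.

In ManyOT and in Variant A, the committed pair $r_j$ has this property after the replacement of Lemma~\ref{lem:replace}.

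In Variant B, Bob can equivalently send halves of EPR pairs and obtain $u_j$ by measuring the other halves in basis $b_j$. Then $v_j$ is the result of measuring $\mathsf Z\otimes\mathsf Z$ (if $b_j=0$) or $\mathsf X\otimes\mathsf X$ (if $b_j=1$) on each pair of a kept and a returned qubit, after which the qubits are discarded. These observables commute. The simulator measures both and takes the results as $r_0$ and $r_1$.
\end{proof}

\begin{lemma}[Security for Alice]\label{lem:alice}
In each of the three protocols, a dishonest Bob can be simulated with error at most $3\sqrt\eta$ per instance.
\end{lemma}

\begin{proof}
We may assume $\eta\leq1$. Suppose that, before Step 5, the simulator has a bit $b$ such that $r_{j,1-b}$ is uniform given $j$, $b$, $r_{j,b}$, Alice's other pairs and Bob's system. Then it can submit $c':=d_i\oplus b$, compute $e_{i,c'}$ from the answer, and send a uniform string as $e_{i,1-c'}$.

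In Variant B we take the committed bit $b_j$. After the replacement of Lemma~\ref{lem:replace}, the string $r_{j,1-b_j}$ only contributes a global phase.

In Variant A the simulator prepares $(\ket0\ket{0,r_0}+\ket1\ket{1,r_1})/\sqrt2$ at every position and keeps the first qubit. If the position is opened, it obtains the sign by measuring this qubit in the Hadamard basis. At position $j$ it measures the qubit in the computational basis. The outcome $b$ has the required property exactly.

In ManyOT we take the bit to which Bob has committed. Fix a position $j$. On the event $j(i)=j$, the pair $r=r_j$ enters Steps 1--4 only through the state $\phi_r$. Purify everything else. There are then linear maps $L_{b,v}$, independent of $r$, such that $L_{b,v}\ket{\phi_r}$ is the unnormalized state after Step 4 on the event that there is no abort, $j(i)=j$, and Bob has committed to $(b,v)$ at position $j$. Let
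\[
p_j:=\Ex_r\sum_{b,v}\|L_{b,v}\phi_r\|^2\;,\qquad\eta_j:=\Ex_r\sum_b\sum_{v\neq r_b}\|L_{b,v}\phi_r\|^2\;.
\]
We have $\sum_jp_j\leq1$. Applying \eqref{eq:sample} to the positions with an incorrect commitment gives $\sum_j\eta_j\leq\eta$.

For all strings $v,v',s,s'$,
\[
\phi_{(v,s)}-\phi_{(v,s')}=\phi_{(v',s)}-\phi_{(v',s')}\;.
\]
Choose $v,s,s'$ independently and uniformly, and choose $v'\neq v$ uniformly. Independent, identically distributed vectors satisfy $\Ex\|\alpha-\alpha'\|^2\leq2\,\Ex\|\alpha\|^2$. Hence
\[
\Ex\big\|L_{0,v}(\phi_{(v,s)}-\phi_{(v,s')})\big\|^2\leq2\,\Ex\|L_{0,v}\phi_{(v',s)}\|^2=\frac2{K-1}\,\Ex_r\sum_{v\neq r_0}\|L_{0,v}\phi_r\|^2\;.
\]
The same holds for $b=1$. Let $r^{(b)}$ be $r$ with $r_{1-b}$ replaced by a fresh uniform string. We have shown that
\begin{equation}\label{eq:forget}
\Ex\sum_b\big\|L_{b,r_b}(\phi_r-\phi_{r^{(b)}})\big\|^2\leq2\eta_j\;.
\end{equation}

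Now replace each vector $L_{b,v}\phi_r$ by $L_{b,v}\phi_{r^{(b)}}$, while Alice keeps $r$. This makes $r_{1-b}$ uniform and independent of the rest, whose marginal state is unchanged. The terms with $v\neq r_b$ have total weight $\eta_j$ before and after. For the other terms we use \eqref{eq:forget}, the bound $\|\proj\alpha-\proj\beta\|_1\leq(\|\alpha\|+\|\beta\|)\|\alpha-\beta\|$ and the Cauchy--Schwarz inequality. The state changes by at most
\[\sum_j\big(\eta_j+\sqrt{2p_j\eta_j}\,\big)\leq\eta+\sqrt{2\eta}\leq3\sqrt\eta\;.\qedhere\]
\end{proof}

\begin{theorem}\label{thm:many}
Fix $k$. In each of the three settings of \eqref{eq:rates}, $m$ instances of $\OT{k}$ can be implemented with $m(Q(k)+o(1))$ qubits and error $o(1)$ per instance, as $m\to\infty$.
\end{theorem}

\begin{proof}
We have $n=m+o(m)$ and $\eta=O(m^{-1/2})$, so security follows from Lemmas~\ref{lem:bob} and~\ref{lem:alice}. The two variants are perfectly correct and send $(k+1)n$ and $k(n+m)$ qubits. Schumacher compression to $n(H(\bar\phi)+o(1))$ qubits changes the joint state of the pairs $r_j$ and the registers by $o(1)$. So ManyOT is correct with probability $1-o(1)$, and its rate is given by \eqref{eq:entropy}.
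\end{proof}

\section{Optimal Reductions for a Single String OT}\label{sec:single}

For one OT we cannot afford to test copies of full length. We split the strings into short blocks, and use a code to remove the effect of the few bad blocks that survive the test.

\subsection{Proofs about Committed Values}

Ideal commitments allow a player to prove statements about committed values without revealing more \cite{Kilian88,CGT95}. As commitments are free here, the following inefficient method suffices. To commit to a string $w$, the player picks $\Lambda$ uniform strings of the same length and commits bit by bit to their indicator vectors. The verifier has all but a random one opened and checks them. The player then announces the XOR of $w$ and the remaining string. To prove a statement about $w$, he opens the entries that correspond to strings violating it, and these must all be zero.

With probability at most $1/\Lambda$, the checks pass although the remaining vector is not an indicator vector. Outside this event, passing the checks fixes a value $w$ that the simulator can read, and only true statements can be proved. The verifier of an honest player sees only uniform strings and zeros. We treat this scheme as ideal, at the cost of an additional error $1/\Lambda$. Revealing a part of $w$ is a special case of a proof.

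\subsection{The Protocols}

We assume that $k$ is sufficiently large and set
\[
\lambda:=\lceil k^{1/8}\rceil,\quad N:=\lambda^3,\quad t:=\lambda^2,\quad n:=N+t,\quad R:=N-2t,\quad\ell:=\lceil k/(\lambda R)\rceil,\quad\Lambda:=2^\lambda.
\]
Let $\F:=GF(2^\lambda)$. After padding, $x_0$ and $x_1$ are matrices in $\F^{R\times\ell}$; Bob removes the padding from his output. Let $V\in\F^{R\times N}$ be a Vandermonde matrix with distinct evaluation points. Any $R$ of its columns are linearly independent. This implies:
\begin{quote}
$(*)$ If $b$ is a uniform matrix over $\F$ with $N$ rows, then $Vb$ and any $2t$ rows of $b$ are jointly uniform.
\end{quote}
The code is used as in private information retrieval with colluding servers \cite{WS}.

\begin{framed}
\noindent Protocol \textbf{LongOT}
\begin{enumerate}
\item For each $j\in[n]$, Alice picks uniformly $U_j\in\F^{\ell}$, $A_j\in\F^{R\times\ell}$, an affine function $f_j:\F^R\to\F$ and $\theta_j\in\{0,1\}^{\lambda R}$. She commits to these values and sends
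\[|\F|^{-R/2}\sum_{z\in\F^R}(-1)^{\theta_j\cdot z}\ket{z,\;U_j+zA_j,\;f_j(z)}\;,\]
where $z$ is a row vector, read as a bit string in the phase.
\item Bob chooses $t$ positions at random. Alice reveals their values, and Bob tests these registers with the projectors onto the above states. The other positions are renumbered $1,\dots,N$.
\item Bob measures the remaining registers, obtains $(b_j,v_j,w_j)$, and commits to all $(b_j,w_j)$. Alice reveals all $f_j$. Bob aborts unless $w_j=f_j(b_j)$ for all $j$.
\item Let $b$ and $U$ be the matrices with rows $b_j$ and $U_j$. Bob sends $D:=Vb+cI$. He proves that $w_j=f_j(b_j)$ for all $j$ and that $D+Vb\in\{0,I\}$.
\item Let $A:=x_0+x_1$. Alice sends $e:=x_0+DA+VU$ and all matrices $A_j':=A_j+A$. She proves that $A_j'+A_j$ is the same for all $j$.
\item Bob forms the matrix $W$ with rows $v_j+b_jA_j'$ and outputs $e+VW$.
\end{enumerate}
\end{framed}

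For honest players $W=U+bA$, so the output is $x_0+cA=x_c$.

\begin{lemma}[Security for Alice]\label{lem:longA}
In LongOT, a dishonest Bob can be simulated with error $2^{-\Omega(\lambda)}$.
\end{lemma}

\begin{proof}
Instead of choosing $\theta_j$, the simulator keeps a coherent copy of $z$. At a tested position it obtains $\theta_j$ by measuring this copy in the Hadamard basis. At the other positions it measures the copy in the computational basis, with outcome $b_j^*$. For these positions, Bob has in effect received only the classical values $b_j^*$, $v_j^*:=U_j+b_j^*A_j$ and $f_j(b_j^*)$.

Suppose that $b_j\neq b_j^*$ for some committed value, and take the first such $j$. The values of $f_j$ are pairwise independent, so $w_j=f_j(b_j)$ has probability $2^{-\lambda}$. Outside this event, an accepted proof in Step 4 implies $D+Vb^*=c'I$ for a bit $c'$, which the simulator submits.

The matrices $A_j$ are uniform and independent of the values $v_j^*$. Hence the $A_j'$ are uniform. Moreover, $e=x_{c'}+VW^*$, where $W^*$ has rows $v_j^*+b_j^*A_j'$. The simulator can therefore produce the messages of Step 5 from $x_{c'}$.
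\end{proof}

The next proof uses the fact that long parities are uniform on superpositions of low weight in the conjugate basis, as in the XOR extractor of \cite{ABKK}.

\begin{lemma}[Security for Bob]\label{lem:longB}
In LongOT, a dishonest Alice can be simulated with error $2^{-\Omega(\lambda)}$.
\end{lemma}

\begin{proof}
Suppose that all registers were tested against the committed values. The probability that Step 2 succeeds although more than $t$ registers fail is at most $(1-t/n)^t\leq e^{-\lambda/2}$. By the gentle measurement lemma, we may assume that the state after a successful Step 2 lies in the subspace where at most $t$ registers fail. We make this assumption in both the real and the simulated execution, at a total cost of $2e^{-\lambda/4}$.

Apply to each remaining register the unitary
\[\ket{z,v,w}\mapsto(-1)^{\theta_j\cdot z}\ket{z,\;v+U_j+zA_j,\;w+f_j(z)}\;.\]
It maps the correct state to the uniform superposition over $z$, followed by zeros. Bob's measurement amounts to measuring the three parts, with outcomes $b_j$, $\xi_j$ and $\xi_j'$. His check in Step 3 fails exactly if some $\xi_j'\neq0$. If Alice's proof in Step 5 is accepted, with common value $A$, then $W=U+bA+\xi$ and his output is
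\begin{equation}\label{eq:out}
e+V(U+\xi)+DA+cA\;.
\end{equation}
Thus $b$ affects Alice's view and Bob's output only through $D=Vb+cI$.

Measure $\xi$ and $\xi'$ first. The registers for $b$ are then supported on Hadamard basis vectors with at most $t$ nonzero rows. Let $\Pi$ project onto the span of these vectors. By $(*)$, every nontrivial parity $\chi$ of the bits of $Vb$ involves more than $2t$ rows of $b$. The operator $(-1)^\chi$ shifts the Hadamard basis in each of these rows, so $\Pi(-1)^\chi\Pi=0$. By Fourier inversion, $Vb$ is uniform and independent of $\xi$, $\xi'$ and Alice's system.

The simulator therefore measures $\xi$ and $\xi'$, sends a uniform $D$, and submits the two strings \eqref{eq:out} for $c=0$ and $c=1$. If Bob would abort, it submits zeros.
\end{proof}

\begin{theorem}\label{thm:single}
One $\OT{k}$ can be implemented with error $2^{-\Omega(k^{1/8})}$ using $k+O(k^{7/8})$ qubits if both players can commit, and using $2k+O(k^{7/8})$ qubits if only Bob can commit.
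\end{theorem}

\begin{proof}
LongOT is perfectly correct, and it is secure by Lemmas~\ref{lem:longA} and~\ref{lem:longB}. The number of qubits is
\[n\lambda(R+\ell+1)\leq\frac{N+t}{N-2t}\,k+O(\lambda N^2)=k+O(k^{7/8})\;.\]

For the second claim we modify Variant B. Bob commits to all $(b_j,u_j)$, where $b_j$ is a bit, and sends $n$ blocks $\mathsf H^{b_j}\ket{u_j}$ of $\lambda\ell$ qubits each. Alice tests $t$ of them. For the other $N$ blocks, Bob sends $d_j:=b_j\oplus c$ and proves that $d_j\oplus b_j$ is constant. Alice picks $r^0,r^1\in\F^{N\times\ell}$ uniformly subject to $Vr^a=x_a$. She applies $\mathsf X^{r_j^{d_j}}\mathsf Z^{r_j^{1\oplus d_j}}$ to block $j$ and returns it. Bob measures each block in basis $b_j$, obtains $r^c$ and outputs $Vr^c$. This takes $(n+N)\lambda\ell=2k+O(k^{7/8})$ qubits.

Against a dishonest Alice, the simulator sends halves of EPR pairs and uniform bits $d_j$. It extracts $r^0$ and $r^1$ as in Lemma~\ref{lem:bob} and submits $Vr^0$ and $Vr^1$.

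Against a dishonest Bob, the simulator submits $c':=d_j\oplus b_j$ and runs Alice with zero in place of $x_{1-c'}$. As in Lemma~\ref{lem:longB}, up to an error $2^{-\Omega(\lambda)}$ the untested blocks are supported, in the bases $b_j$, on strings that differ from $u$ in at most $t$ blocks. In these bases $r^{c'}$ acts as a shift and $r^{1-c'}$ as a phase. Any two such strings differ in at most $2t$ blocks. By $(*)$, the corresponding rows of $r^{1-c'}$ are uniform for every value of $x_{1-c'}$. Averaging over $r^{1-c'}$ thus removes all off-diagonal terms, and the returned state does not depend on $x_{1-c'}$.
\end{proof}

\appendices
\section{Technical Lemmas}\label{app:lemmas}

The definition of the inner product gives
\[\langle\sigma,T\rangle_\sigma=\tr T\qquad\text{and}\qquad\|T\|^2_{\gamma\sigma}=\|T\|^2_\sigma/\gamma\quad\text{for }\gamma>0\;.\]
If $0<\sigma\leq\sigma'$, then $\|T\|_\sigma\geq\|T\|_{\sigma'}$. This holds because inversion reverses the operator order and $\tr TPTP\geq\tr TP'TP\geq\tr TP'TP'$ for $P\geq P'\geq0$.

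Let $\sigma>0$ and $\sigma+T$ be states, and let $f(t):=\ln2\cdot S(\sigma+tT\|\sigma)$. Then $f(0)=f'(0)=0$ and $f''(t)=\|T\|^2_{\sigma+tT}$ for $0\leq t<1$. Therefore
\begin{equation}\label{eq:taylor}
\lim_{t\to0}\frac{2f(t)}{t^2}=\|T\|_\sigma^2\;,\qquad f(1)=\int_0^1(1-t)\,\|T\|^2_{\sigma+tT}\,dt\;.
\end{equation}

We also need the integral formula of Frenkel \cite{Frenkel}, in the form given in \cite[Corollary 2.3]{HT}. For states $\rho$ and $\sigma$,
\begin{equation}\label{eq:frenkel}
\ln2\cdot S(\rho\|\sigma)=\int_1^\infty\Big(\frac{\tr(\rho-\gamma\sigma)_+}{\gamma}+\frac{\tr(\sigma-\gamma\rho)_+}{\gamma^2}\Big)\,d\gamma\;,
\end{equation}
where $(\cdot)_+$ denotes the positive part. The method of comparing divergences through this formula is from \cite{HT}.

\begin{proof}[Proof of Lemma~\ref{lem:up}]
For $r\geq0$ let $g(r):=\tr(\Delta-r\sigma)_+$. Conjugation by $J$ shows that $g(r)=\tr(-\Delta-r\sigma)_+$ and that $\sigma-\Delta\geq0$. Thus $g$ vanishes for $r\geq1$. It is also convex.

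Apply \eqref{eq:frenkel} to $\rho=\sigma+t\Delta$ with $0<t\leq1$. Substitute $\gamma=1+tr$ in the first term and $\gamma=1/(1-tr)$ in the second. This gives
\[
\ln2\cdot S(\sigma+t\Delta\|\sigma)=t^2\int_0^1\Big(\frac{g(r)}{1+tr}+\frac{g(r)}{1-tr}\Big)dr=2t^2\int_0^1\frac{g(r)}{1-t^2r^2}\,dr\;.
\]
By \eqref{eq:taylor}, $\|\Delta\|_\sigma^2=4\int_0^1g(r)\,dr$. Setting $t=1$, we obtain
\[
\ln2\cdot\big(S(\sigma+\Delta\|\sigma)-\|\Delta\|^2_\sigma\big)=2\int_0^1\varphi(r)w(r)\,dr\;,
\]
where
\[\varphi(r):=\frac{g(r)}{1-r}\;,\qquad w(r):=\frac1{1+r}-2\ln2\cdot(1-r)\;.\]
The function $\varphi$ is nonincreasing, because $g$ is convex and $g(1)=0$. The function $w$ has integral zero and the same sign as $1-2\ln2\cdot(1-r^2)$. So it is negative up to a point $r_0\in(0,1)$ and positive afterwards. It follows that
\[\int_0^1\varphi(r)w(r)\,dr=\int_0^1\big(\varphi(r)-\varphi(r_0)\big)w(r)\,dr\leq0\;.\qedhere\]
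\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Let $T:=\tau-\omega$ and $\Sigma:=\bigoplus_a\sigma$. Since $\tau_a\leq\sigma$ and $K\geq2$,
\[\omega+tT\leq\Big(\frac{1-t}K+t\Big)\Sigma\leq\frac{1+t}2\,\Sigma\qquad\text{for }0\leq t\leq1\;.\]
By \eqref{eq:taylor} and the monotonicity of the norm,
\[\ln2\cdot S(\tau\|\omega)\geq\|T\|_\Sigma^2\int_0^1\frac{2(1-t)}{1+t}\,dt=(4\ln2-2)\|T\|^2_\Sigma\geq\ln2\cdot\|T\|_\Sigma^2\;.\]
Finally,
\[\|T\|_\Sigma^2=\sum_a\|\tau_a-\sigma/K\|_\sigma^2=\sum_a\|\tau_a\|_\sigma^2-\frac1K\;.\qedhere\]
\end{proof}

\end{document}
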